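# LEAST SQUARES DRIFT ESTIMATION FOR ARBITRARY SCALAR DIFFUSIONS: A NON-ASYMPTOTIC WILKS THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A one-dimensional diffusion is observed on $[0,T]$, and its drift is fitted by least squares over a linear space of dimension $m$. The stochastic error is a self-normalized martingale, which is the likelihood ratio statistic when the space contains the drift. We prove that it exceeds $C_\star(m+u)$ with probability at most $e^{-u}$, where $C_\star$ is a numerical constant. The same constant serves for all drifts, diffusion coefficients, initial laws, horizons and spaces. The process may be ergodic, null recurrent or transient, the Gram matrix may be singular, and the estimator is neither truncated nor regularized. The order $m+u$ is optimal, and the result is false for planar diffusions. We deduce finite-sample confidence ellipsoids, a pathwise oracle inequality for arbitrary collections of spaces, and adaptive rates on the whole line. When the diffusion coefficient is known, the risk bounds carry over to discrete data.

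*Key words and phrases.* Least squares estimator. Likelihood ratio. Local time. Model selection. Nonparametric drift estimation. Self-normalized martingale.

## 1. INTRODUCTION

In Gaussian regression with a fixed design, the stochastic error of least squares over an $m$-dimensional space is a chi-square variable with at most $m$ degrees of freedom, whatever the design. Gaussian model selection rests on this fact (Birgé and Massart, 2001). Consider now the diffusion

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=\eta, \tag{1}$$

and regressors $\vec f=(f_1,\dots,f_m)'$. The role of the chi-square variable is taken by

$$Q_T=M_T'V_T^{-1}M_T,\qquad M_T=\int_0^T(\sigma\vec f\,)(X_s)\,dW_s,\qquad V_T=\int_0^T(\sigma^2\vec f\vec f\,')(X_s)\,ds. \tag{2}$$

Here the noise creates the design, so one cannot argue conditionally on $V_T$.

The usual remedy is to compare $V_T$ with its expectation. Comte *et al.* (2007) do so on a compact set for stationary mixing diffusions, and Löcherbach *et al.* (2011) for positive recurrent ones. Our starting point is Comte and Genon-Catalot (2018), who treat non compact sets and unbounded $\sigma$ from discrete data. Let $\Psi_m$ be the Gram matrix of an orthonormal basis under the invariant density, and $L(m)$ the supremum of the sum of the squared basis functions. Following Cohen *et al.* (2013), they require

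$$L(m)\big(\|\Psi_m^{-1}\|_{\rm op}\vee1\big)\le \mathfrak c\,T/\log^2T, \tag{3}$$

and they discard the estimator when the empirical version of (3) fails. Their adaptive procedure needs a stronger constraint, and its penalty contains the norm of the inverse empirical Gram matrix. In their simulations, the theory allows only $m=1$, yet least squares performs well at larger dimensions. This raises a basic question: can ill conditioning make $Q_T$ large at all?

For general martingales it can. The method of mixtures (de la Peña *et al.*, 2009; Abbasi-Yadkori *et al.*, 2011) controls only $M_T'(V_T+\Gamma)^{-1}M_T$, for a fixed $\Gamma\succ0$, at the price $\log\det(I+\Gamma^{-1}V_T)$. Chen *et al.* (2026) show that, without $\Gamma$, the worst case over $n$ steps has order $\log n$ for $m=1$ and order $n$ for $m\ge2$. Their positive result for $m\geq 2$ needs regressors with bounded conditional densities. For scalar diffusions, Spokoiny (2000) dispenses with ergodicity in pointwise estimation, at an iterated logarithmic cost; see also Delattre and Gaïffas (2011) in discrete time.

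We show that for scalar diffusions the answer is no, with no exception:

$$\mathbb P\big(Q_T>C_\star(m+u)\big)\le e^{-u}.$$

To our knowledge, this is new even for $m=1$. The proof never compares $V_T$ with a deterministic matrix, which is impossible in general. It reads $Q_T$ on the field of local times and uses two new ingredients. One is a comparison between planar and linear Brownian motion through permanents (Lemma 5.3). The other says that, seen from a random point, an $m$-dimensional space of functions lives on $O(m)$ dyadic scales (Lemma 5.5). This controls the extremes of the path, where the local time vanishes.

Section 2 states the assumptions. Section 3 contains the deviation inequality and its statistical consequences. Section 4 discusses their scope, and Section 5 gathers the proofs.

## 2. ASSUMPTIONS ON THE DIFFUSION MODEL

The state space is an open interval $J$, the functions $b,\sigma$ are Borel on $J$, and $\eta$ is any $J$-valued variable independent of $W$. We assume the following.

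- **(A1)** $\sigma$ does not vanish, and $(1+|b|)/\sigma^2$ is locally integrable on $J$.
- **(A2)** The solution does not leave $J$ in finite time.

(A1) is the Engelbert–Schmidt condition. It gives a weak solution, unique in law, up to the exit time from $J$ (Karatzas and Shreve, 1991, Section 5.5). Thus we ask little more than that the model be well defined. All four examples simulated by Comte and Genon-Catalot (2018) are covered, including the three that fall outside their assumptions.

Except in Section 3.5, we observe $(X_s)_{0\le s\le T}$ for a deterministic $T>0$. The quadratic variation then reveals $\sigma^2(X_s)$ for almost every $s$, so $\sigma$ need not be known.

## 3. DRIFT ESTIMATION

### 3.1. Definition of the projection estimator

Let $A\subset J$ be a Borel set and $b_A=b\mathbf 1_A$. Let $S_m$ be a linear space of $A$-supported functions, of dimension $m\ge1$. For the statements on estimators, we assume that $b_A/\sigma^2$ and all $t/\sigma^2$, $t\in S_m$, belong to $\mathbb L^2_{\rm loc}(J,dx)$. By the occupation formula, the following quantities are then well defined:

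$$\|t\|_T^2=\frac1T\int_0^T\frac{t^2}{\sigma^2}(X_s)\,ds,\qquad \gamma_T(t)=\|t\|_T^2-\frac2T\int_0^T\frac{t}{\sigma^2}(X_s)\,dX_s .$$

The estimator $\hat b_m$ is any minimizer of $\gamma_T$ over $S_m$. This is weighted least squares, and also maximum likelihood. The unweighted contrast is treated in Remark 3.2.

### 3.2. A universal deviation inequality

For a finite-dimensional space $F\subset\mathbb L^2_{\rm loc}(J,dx)$, put

$$Q_T(F)=\sup_{f\in F}\Big\{2\int_0^T(f\sigma)(X_s)\,dW_s-\int_0^T(f\sigma)^2(X_s)\,ds\Big\}.$$

This equals (2) when $V_T$ is invertible.

**Theorem 3.1.** *There is a numerical constant $C_\star$ with the following property. Under (A1)–(A2), for all $T>0$, all $m\ge1$, all linear spaces $F\subset\mathbb L^2_{\rm loc}(J,dx)$ of dimension at most $m$ and all $u\ge0$,*

$$\mathbb P\big(Q_T(F)>C_\star(m+u)\big)\le e^{-u}.$$

**Remark 3.1.** The statement is sharp in three respects.

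(i) *The order $m+u$ cannot be lowered.* For an ergodic diffusion and a space of bounded, compactly supported functions, the martingale central limit theorem gives $Q_T\to\chi^2_m$ in law.

(ii) *The horizon cannot be an arbitrary stopping time.* For $X=W$ and $F$ the constants, $Q_t=W_t^2/t$ is unbounded in $t$.

(iii) *The state space cannot be two-dimensional.* Let $dX_t=X_t\,dt+dW_t$ in $\mathbb R^2$ with $X_0=0$, and let $F$ be the three-dimensional space of symmetric linear vector fields. Take a unit vector $v\perp X_T$ and $f(x)=vv'x$. Set $V=\int_0^T(v'X_s)^2ds$. Itô's formula for $X_TX_T'$ shows that the martingale term at $f$ equals $-T/2-V$. Hence, almost surely,

$$Q_T\ge (T/2+V)^2/V\ge 2T.$$

This reflects the known inconsistency of least squares under repeated explosive roots (Phillips and Magdalinos, 2013).

### 3.3. Risk bounds for the drift estimator

**Proposition 3.1.** *Under (A1)–(A2), $\hat b_m$ exists almost surely, and with probability at least $1-e^{-u}$,*

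$$\|\hat b_m-b_A\|_T^2\le\inf_{t\in S_m}\|t-b_A\|_T^2+C_\star\frac{m+u}{T}.$$

*Moreover, $\mathbb E\|\hat b_m-b_A\|_T^2\le\mathbb E\inf_{t\in S_m}\|t-b_A\|_T^2+2C_\star m/T$.*

There is no restriction on $m$ and no residual term. In the stationary case, with invariant density $\pi$, the expected bias is at most $\inf_{t\in S_m}\int(t-b_A)^2\sigma^{-2}\pi$.

For comparison, take the Hermite basis and $\pi(x)\propto e^{-ax^2}$. The function $x^{m-1}e^{-x^2/2}$ shows that $\|\Psi_m^{-1}\|_{\rm op}$ grows at least like $(1+a)^m$. So, already for the Ornstein–Uhlenbeck process, (3) allows only $m=O(\log T)$.

If $b_A\in S_m$, the ellipsoid

$$\big\{t\in S_m:\ T\|\hat b_m-t\|_T^2\le C_\star\big(m+\log(1/\alpha)\big)\big\}$$

has coverage at least $1-\alpha$. This holds for every horizon and every value of the parameter, across the boundaries between ergodic, null recurrent and transient behaviour.

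**Remark 3.2.** Suppose that $b,\sigma$ are locally bounded and $S_m\subset\mathbb L^2_{\rm loc}(J,dx)$. Delete the weight $\sigma^{-2}$ from $\gamma_T$ and $\|\cdot\|_T$, as in Comte and Genon-Catalot (2018), and assume that the resulting norm is finite on $S_m$. The stochastic error is then at most $\hat s_m^2Q_T(S_m)/T$, where

$$\hat s_m^2=\sup_{t\in S_m}\frac{\int_0^T(t\sigma)^2(X_s)ds}{\int_0^Tt^2(X_s)ds}\le\sup_{s\le T}\sigma_A^2(X_s)$$

is observable. So the first bound of Proposition 3.1 holds with $C_\star\hat s_m^2$ in place of $C_\star$.

### 3.4. Model selection

Let $(S_m)_{m\in\mathcal M}$ be any countable collection of spaces as above, with dimensions $D_m\ge1$. Let $x_m\ge0$ be weights with $\sum_m e^{-x_m}\le1$. Define

$$\hat m\in\arg\min_{m\in\mathcal M}\{\gamma_T(\hat b_m)+{\rm pen}(m)\},\qquad {\rm pen}(m)=\kappa\,\frac{D_m+x_m}{T}.$$

**Theorem 3.2.** *Assume (A1)–(A2) and $\kappa\ge4C_\star$. Then $\hat m$ exists almost surely, and with probability at least $1-e^{-u}$,*

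$$\|\hat b_{\hat m}-b_A\|_T^2\le\mathcal O_T+\frac{8C_\star u}{T},\qquad \mathcal O_T=\inf_{m\in\mathcal M}\Big\{3\inf_{t\in S_m}\|t-b_A\|_T^2+4\,{\rm pen}(m)\Big\}.$$

The oracle $\mathcal O_T$ is random: it picks the best model for the realized path. This matters outside the ergodic case, where the information available in a region remains random for large $T$.

To obtain rates, let $A=J=\mathbb R$, assume $\sigma^{-2}\in\mathbb L^2_{\rm loc}$, and fix an integer $p\ge1$. A model is given by a finite interval of integers $k$ containing $\lfloor X_0\rfloor$, and by integers $d_k\ge1$. Its functions are polynomials of degree less than $p$ on each of $d_k$ equal parts of $[k,k+1)$, and vanish elsewhere. Its weight is $2\sum_kd_k$. Put $T_k=\int_0^T(\sigma^{-2}\mathbf 1_{[k,k+1)})(X_s)ds$, and let $\mathcal V$ be the set of $k$ such that the path visits $[k,k+1)$.

**Corollary 3.1.** *Suppose that, on each $[k,k+1]$, $b$ is Hölder of order $\beta_k\in(0,p]$ with seminorm at most $R_k$. Then, with probability at least $1-e^{-u}$,*

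$$T\|\hat b_{\hat m}-b\|_T^2\le\big(3+4\kappa(p+2)\big)\sum_{k\in\mathcal V}\Big(1+(R_k^2T_k)^{1/(2\beta_k+1)}\Big)+8C_\star u .$$

In the stationary case with $\beta_k\equiv\beta$, Jensen's inequality bounds the risk by a multiple of

$$T^{-2\beta/(2\beta+1)}\sum_{k\in\mathbb Z}\Big(R_k^2\int_k^{k+1}\frac{\pi}{\sigma^2}\Big)^{1/(2\beta+1)}+\frac{\mathbb E|\mathcal V|}{T}.$$

When the series converges and $\mathbb E|\mathcal V|=O(T^{1/(2\beta+1)})$, the classical rate for a compact set thus holds adaptively on the whole line, with no logarithmic loss.

### 3.5. Discrete observations

Suppose that only $(X_{i\Delta})_{0\le i\le n}$ is observed, with $T=n\Delta$. We take $J=\mathbb R$ and $\sigma\equiv1$; a known smooth $\sigma$ is made constant by the Lamperti transform. Join the observations by independent Brownian bridges, a device from asymptotic equivalence theory (Milstein and Nussbaum, 1998). Compute $\hat b_m$, $\hat m$, $\|\cdot\|_T$ and $\mathcal O_T$ on the completed path.

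**Proposition 3.2.** *Assume that $b\in C^1(\mathbb R)$ and $|b'|\le L$. Let $b_i^*$ be the maximum of $|b|$ between $X_{i\Delta}$ and $X_{(i+1)\Delta}$, and set $r_n=L^2\Delta\big(1+\frac\Delta n\sum_{i<n}\mathbb E\,b_i^{*2}\big)$. Then, for all $n$, $\Delta$ and $m$,*

$$\mathbb E\|\hat b_m-b_A\|_T^2\le\mathbb E\inf_{t\in S_m}\|t-b_A\|_T^2+C_\star\Big(\frac{3m}{n\Delta}+2r_n\Big).$$

*In the setting of Theorem 3.2,*

$$\mathbb E\|\hat b_{\hat m}-b_A\|_T^2\le\mathbb E\,\mathcal O_T+16C_\star\Big(\frac1{n\Delta}+r_n\Big).$$

If $\Delta\le1$ and $\sup_t\mathbb EX_t^2<\infty$, then $r_n=O(\Delta)$. This is the order of the discretization term in Comte and Genon-Catalot (2018).

## 4. CONCLUDING REMARKS

Up to a numerical factor, least squares along a scalar diffusion path behaves as if the design were fixed. For the empirical risk, conditions on the Gram matrix, on mixing and on recurrence are all unnecessary.

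Three limits should be kept in mind. The constant $C_\star$ produced by the proof is large, and we have not evaluated it, so in practice $\kappa$ must still be calibrated. The bounds concern the empirical norm; they do not control an untruncated estimator where the path has not been. Finally, Proposition 3.2 requires a known $\sigma$ and measures the loss along the completed path. We prove nothing for discrete data with unknown $\sigma$.

## 5. PROOFS

### 5.1. Preliminary properties

The letters $c,C$ denote positive numerical constants. Classical facts (F1)–(F5) are recalled in Section 5.10.

For $m\geq 1$, we write $U\lesssim m$ if $\mathbb P(U>v)\le e^{m-v/C}$ for all $v\ge0$. Since $p\le p^{1/C'}$ for $p\in[0,1]$ and $C'\ge1$, any tail bound $e^{C'm-v/C}$ implies $U\lesssim m$. In particular, the property follows from $\mathbb Ee^{cU}\le C^m$, and it is stable under sums of a bounded number of terms. Theorem 3.1 says that $Q_T(F)\lesssim m$.

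For a linear form $M$ and a nonnegative quadratic form $V$, the number $Q=\sup(2M-V)$ is the smallest constant such that $|M|\le\sqrt{QV}$. It is subadditive and lower semicontinuous in the pair $(M,V)$.

Let $B$ be a real Brownian motion, started from $0$ unless otherwise stated. Let $H_y$ be its hitting times and $L_t^y$ its occupation densities. For $F\subset\mathbb L^2(\mathbb R)$ of dimension at most $m$, set

$$Q[s,t]=\sup_{f\in F}\Big\{2\int_s^tf(B_r)\,dB_r-\int_s^tf^2(B_r)\,dr\Big\},$$

so that $Q[s,t]\le Q[s,s']+Q[s',t]$ for $s\le s'\le t$.

**Reduction to step functions.** Approximate a basis of $F$ in $\mathbb L^2(\mathbb R)$ by compactly supported step functions. At a finite stopping time $S$, the local time is bounded in space. Hence the stochastic integrals and their brackets converge in probability. By lower semicontinuity and Fatou's lemma along a subsequence, a tail bound for $Q[0,S]$ that is uniform over spaces of step functions extends to all $F$.

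**Reduction to Brownian motion.** Condition on $X_0=x_0$. Let $K\subset J$ be a compact interval with $x_0$ in its interior. Outside $K$, replace $(b,\sigma)$ by $(0,1)$ and the functions of $F$ by $0$. By uniqueness in law, this does not change the law of $Q_T$ on the event that the path stays inside $K$. By (A2), the probability of that event tends to $1$ as $K\uparrow J$. So it suffices to treat the modified model.

Its scale function $\mathsf s$, with $\mathsf s(x_0)=0$, is a $C^1$ diffeomorphism of $\mathbb R$. Put $\mu=(\mathsf s'\sigma)^{-2}\circ\mathsf s^{-1}$. This function is positive, locally integrable, and constant near $+\infty$ and near $-\infty$. We have $\mathsf s(X_t)=B_{\tau(t)}$, where $\tau(\cdot)$ is the inverse of

$$\Lambda_t=\int_0^t\mu(B_r)\,dr.$$

Under the linear map $f\mapsto(f/\mathsf s')\circ\mathsf s^{-1}$, the variable $Q_T$ becomes $Q[0,\tau(T)]$.

### 5.2. Proof of Theorem 3.1

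We first handle horizons that are compatible with the spatial Markov property of local times. Let $\xi$ be an exponential variable with arbitrary mean, independent of $B$.

**Lemma 5.1.** *Let $y\in\mathbb R$. If $S=H_y$ or $S=\inf\{t:L_t^y>\xi\}$, then $Q[0,S]\lesssim m$.*

**Lemma 5.2.** *We have $Q[0,\tau(\xi)]\lesssim m$.*

Fix $v>0$. Let $p=e^{m-v/C}$ be a common bound for the tails at $v$ in these lemmas. By translation, it is valid for every starting point. We may assume $p<1$. Let $\varepsilon\in(0,1)$ and $\tau=\tau(T)$. We shall prove that

$$\mathbb P(Q[0,\tau]>3v)\le C\big(\varepsilon+p\,\varepsilon^{-10}\big). \tag{4}$$

The choice $\varepsilon=p^{1/11}$ then gives the theorem.

**Step 1: a last upcrossing.** Let $B^*=\sup_{t\le\tau}|B_t|$, and choose $r>0$ with $\mathbb P(B^*<r)\le\varepsilon\le\mathbb P(B^*\le r)$.

Cut $B$ into independent cycles, each going from $0$ to $\pm2r$ and back. In a cycle, the local time at $0$ has mean $2r$, and $\Lambda$ increases by more than $T$ with probability at least $\varepsilon$. Wald's identity gives $\mathbb EL_\tau^0\le2r/\varepsilon$. By Tanaka's formula,

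$$\mathbb EB^+_{\tau\wedge t}\le r/\varepsilon\quad\text{for all }t. \tag{5}$$

If $B^*\ge r$, some level $a\in\{-r,0,r\}$ has been visited and satisfies $|B_\tau-a|\ge r/2$. This leaves six events, and by symmetry we consider only

$$\Omega=\{H_a\le\tau,\ B_\tau\ge a+r/2\}.$$

Put $a'=a+r/4$ and $\alpha_0=0$. Let $\alpha_j$ be the first visit to $a'$ that follows a visit to $a$ in $[\alpha_{j-1},\infty)$. By (5) and Doob's upcrossing inequality, the number of $j\ge1$ with $\alpha_j\le\tau$ has mean at most $4/\varepsilon$. Set $N=\lceil4\varepsilon^{-2}\rceil$ and $\delta=\varepsilon/N$. Up to an event of probability at most $\varepsilon$, $\Omega$ is covered by the events

$$\Omega_j=\{\alpha_j\le\tau,\ B>a\text{ on }[\alpha_j,\tau],\ B_\tau\ge a+r/2\},\qquad 1\le j\le N.$$

**Step 2: a restarting level.** Fix $j\le N$. Let $g$ be the last visit to $a$ before $\alpha_j$, and let $\mathcal G$ be generated by the path up to $g$. Let $Y-a$ be a three-dimensional Bessel process started from $0$. From (F3) we get the following domination.

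$(*)$ Given $\mathcal G$, stop the path $B_{g+\cdot}$ at one of its stopping times. On the event that it has not returned to $a$ and ends at a point $\ge a'$, its law is dominated by the law of $Y$ stopped by the same rule.

For $z>a$, let $\Theta_z$ be the integral of $\mu(Y)$ up to the time when $Y$ hits $z$. By (F3), $\Theta_z$ is distributed as the squared $\mathbb L^2(\mu)$-norm of a planar Brownian bridge on $[a,z]$. The Karhunen–Loève expansion makes it a sum of independent exponential variables (compare Kent, 1980). It therefore has a log-concave density $q_z$, and hence a nondecreasing hazard rate.

For $t>0$, the map $z\mapsto\mathbb P(\Theta_z>t)$ is continuous and increases to $1$. Put $t=T-\Lambda_g$. If $t>0$, let $z$ be the smallest number $\ge a+r/2$ with $\mathbb P(\Theta_z>t)\ge\delta$. Otherwise let $z=a+r/2$. Then $z$ is $\mathcal G$-measurable, so the first visit $\rho$ to $z$ after $\alpha_j$ is a stopping time.

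If $z=a+r/2$, then $\rho\le\tau$ on $\Omega_j$. If not, $\mathbb P(\Theta_z>t)=\delta$, and we apply $(*)$ at the time when $\Lambda$ has increased by $t$. In both cases,

$$\mathbb P(\Omega_j,\ \rho>\tau)\le\delta. \tag{6}$$

**Step 3: after $\rho$.** Let $\varpi(s)=\mathbb P_z(Q[0,\tau(s)]>v)$. Lemma 5.2 gives $\int_0^h\varpi\le e\,p\,h$ for every $h>0$. Hence $\int\psi\varpi\le e\,p\int\psi$ for every nonincreasing $\psi\ge0$.

For $0<s<t$, take $\psi(s)=\sup_{s'\le t-s}q_z(s')$, and set $\psi=0$ beyond $t$. Since the hazard rate is nondecreasing and $\mathbb P(\Theta_z>t)\ge\delta$, we have

$$q_z(t-s)\le\psi(s)\le q_z(t-s)/\delta.$$

The strong Markov property at $\rho$ and $(*)$ now give, on $\{t>0\}$,

$$\mathbb P(\Omega_j,\ \rho\le\tau,\ Q[\rho,\tau]>v\mid\mathcal G)\le\int_0^tq_z(t-s)\varpi(s)\,ds\le\frac{e\,p}{\delta}. \tag{7}$$

On $\{t\le0\}$, the event $\Omega_j$ does not occur.

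**Step 4: before $\rho$.** Let $S=\inf\{s:L_s^{a'}>\xi\}$, where $\xi$ has mean $\ell=Nr/\delta$. On $\{\alpha_j\le S\le\rho\}$, the level $z$ is known at time $S$, and $\rho$ is its first hitting time after $S$. Subadditivity, the strong Markov property and both cases of Lemma 5.1 give

$$\mathbb P(Q[0,\rho]>2v,\ \alpha_j\le S\le\rho)\le2p.$$

The local time gathered at $a'$ before reaching a given level at distance $r/4$ is exponential with mean $r/2$. Thus $\mathbb EL_{\alpha_j}^{a'}\le Nr/2$, and $L_\rho^{a'}-L_{\alpha_j}^{a'}$ dominates such an exponential variable. Outside an event of probability $3\delta$, we therefore have $L_{\alpha_j}^{a'}\le\ell$ and $L_\rho^{a'}-L_{\alpha_j}^{a'}\ge\delta r$. In that case,

$$\mathbb P(\alpha_j\le S\le\rho\mid B)\ge e^{-1}\big(1-e^{-\delta^2/N}\big)\ge\frac{\delta^2}{6N}.$$

It follows that

$$\mathbb P(Q[0,\rho]>2v)\le3\delta+12Np/\delta^2. \tag{8}$$

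Combining (6), (7) and (8), we obtain

$$\mathbb P(Q[0,\tau]>3v)\le\varepsilon+6\Big[\varepsilon+N\Big(4\delta+\frac{e\,p}\delta+\frac{12Np}{\delta^2}\Big)\Big].$$

Since $N\le5\varepsilon^{-2}$ and $\delta=\varepsilon/N$, this is (4). $\square$

### 5.3. Proof of Lemma 5.1

We use two lemmas. In both, $F$ is a space of compactly supported step functions on $\mathbb R^+$, of dimension at most $m$.

**Lemma 5.3.** *Let $Z$ be a planar Brownian motion started from $0$, and let $a>0$. Then*

$$Q=\sup_{f\in F}\Big\{2\int_0^af(t)\,Z_t\cdot dZ_t-\int_0^af^2(t)|Z_t|^2dt\Big\}$$

*satisfies $\mathbb Ee^{Q/8}\le4^m$.*

**Lemma 5.4.** *Let $(L^x)_{x\ge0}$ be a squared Bessel process of dimension $0$ whose initial value is exponential, with any mean. Then*

$$Q=\sup_{f\in F}\Big\{\int_0^\infty f(x)\,d_xL^x-\int_0^\infty f^2(x)L^xdx\Big\}\lesssim m.$$

By symmetry, let $y\ge0$. Write $L^x=L_S^x$ and $\mathbb E\xi=2a$, with $a=0$ when $S=H_y$. For a step function $f$, Tanaka's formula and the occupation formula give

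$$2\int_0^Sf(B_r)\,dB_r=\int f\,d_xL^x+2\int_0^yf,\qquad \int_0^Sf^2(B_r)\,dr=\int f^2L^xdx.$$

Split these integrals over $(-\infty,0]$, $[0,y]$ and $[y,\infty)$. By subadditivity, the three parts can be treated separately.

By (F1), $(L^{y-t})_{0\le t\le y}$ has the law of $(|Z_{a+t}|^2)_{0\le t\le y}$. Since $d|Z|^2=2Z\cdot dZ+2\,dt$, the middle part of the linear term is

$$-2\int_a^{a+y}f(y+a-t)\,Z_t\cdot dZ_t,$$

and Lemma 5.3 applies. The variables $L^y$ and $L^0$ are exponential or zero. Moving outwards from $y$ and from $0$, the field $L$ is a squared Bessel process of dimension $0$. So Lemma 5.4 applies to the other two parts. $\square$

### 5.4. Proof of Lemma 5.2

After multiplying $\mu$ by a constant, we may assume $\mathbb E\xi=1$. Let $S=\tau(\xi)$. We condition on the endpoint $B_S$.

Let $h_y$ and $\rho_y$ be as in (F4). Put $u_y=h_y'/h_y$ and $U_t^y=\int_0^tu_y^2(B_r)dr$. The Itô–Tanaka formula gives

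$$\int_0^tu_y(B_r)\,dB_r-\tfrac12U_t^y=\log\frac{h_y(B_t)}{h_y(0)}-\Lambda_t+\rho_yL_t^y. \tag{9}$$

Let $\mathbb P^y$ be the law of the diffusion started from $0$ with drift $u_y$ and unit diffusion coefficient. Its scale function $\mathsf s_y$ has derivative $h_y^{-2}\ge1$, so it is non-explosive and recurrent. The exponential of (9) is its density process.

Let $S_\ell^y$ be the inverse local time at $y$. For a nonnegative functional $\Phi$ of the stopped path, the occupation formula and (9) yield

$$\begin{aligned}\mathbb E\Phi_S&=\int\mu(y)\,dy\int_0^\infty\mathbb E\big[(e^{-\Lambda}\Phi)_{S_\ell^y}\big]d\ell\\&=\int\frac{\mu(y)h_y(0)}{\rho_y}\,dy\int_0^\infty\rho_ye^{-\rho_y\ell}\,\mathbb E^y\big[\Phi_{S_\ell^y}\big]d\ell.\end{aligned} \tag{10}$$

Thus $B_S$ has density $\mu(y)h_y(0)/\rho_y$. Given $B_S=y$, the path has law $\mathbb P^y$ and is stopped at an independent exponential value of its local time at $y$.

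Define $\widetilde Q$ like $Q[0,S]$, with $dB_r-u_y(B_r)dr$ in place of $dB_r$, where $y=B_S$. Under $\mathbb P^y$, the process $\mathsf s_y(B)$ is a time-changed Brownian motion, and its local time at $\mathsf s_y(y)$ is $L^y$. Lemma 5.1, applied to the functions $(fh_y^2)\circ\mathsf s_y^{-1}$, gives $\widetilde Q\lesssim m$ conditionally on $B_S$, hence unconditionally. By the Cauchy–Schwarz inequality,

$$Q[0,S]\le2\widetilde Q+2U,\qquad U=U_S^{B_S}.$$

It remains to bound $U$. The stochastic exponential of $\frac12\int u_y(B)dB$ is a supermartingale. Evaluating it at $S_\ell^y$ by means of (9), we find

$$\mathbb E\big[(e^{-\Lambda/2+U^y/8})_{S_\ell^y}\big]\le h_y(0)^{1/2}e^{-\rho_y\ell/2}.$$

The first equality in (10) then gives

$$\mathbb Ee^{U/8}\le\int\frac{2\mu(y)h_y(0)^{1/2}}{\rho_y}\,dy=2\,\mathbb E\big[h_{B_S}(0)^{-1/2}\big].$$

Let $G$ be the distribution function of $B_S$. Then $h_y(0)=\mathbb P(H_y<S)\ge G(y)\wedge(1-G(y))$. Since $G(B_S)$ is uniform, we conclude that $\mathbb Ee^{U/8}\le4\sqrt2$. $\square$

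### 5.5. Proof of Lemma 5.3

We start, as in the method of mixtures, from a Gaussian integral. Here, however, the normalizing determinant is kept inside the expectation.

Decreasing $m$ if necessary, let $f_1,\dots,f_m$ be a basis of $F$ in $\mathbb L^2([0,a])$. For a real or planar path $z$, let $V(z)=(\int_0^af_jf_k|z|^2)_{j,k}$. Andréief's identity, the continuous Cauchy–Binet formula, reads

$$\det V(z)=\frac1{m!}\int_{[0,a]^m}\big[\det(f_j(t_i))\big]^2\prod_{i=1}^m|z_{t_i}|^2\,dt_1\cdots dt_m. \tag{11}$$

Let $w$ be a real Brownian motion. Both $V(Z)$ and $V(w)$ are almost surely invertible. For $\theta,\vartheta\in\mathbb R^m$, put

$$f=\sum_j\theta_jf_j,\qquad q=f^2+\Big(\sum_j\vartheta_jf_j\Big)^2,\qquad d\lambda=(2/\pi)^md\theta\,d\vartheta.$$

Gaussian integration gives

$$e^{Q/8}=\int e^{\int fZ\cdot dZ-2\int q|Z|^2}\det V(Z)\,d\lambda,\qquad 1=\int e^{-2\int qw^2}\det V(w)\,d\lambda .$$

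By (11) and Tonelli's theorem, it suffices to prove that, for fixed $\theta,\vartheta,t_1,\dots,t_m$,

$$\mathbb E\Big[e^{\int fZ\cdot dZ-2\int q|Z|^2}\prod_i|Z_{t_i}|^2\Big]\le4^m\,\mathbb E\Big[e^{-2\int qw^2}\prod_iw_{t_i}^2\Big]. \tag{12}$$

Let

$$D_1=e^{\int fw\,dw-2\int qw^2},\qquad D_2=e^{-2\int qw^2},\qquad z_k=\mathbb ED_k.$$

As $q\ge f^2$, the ratio $D_1^2/D_2$ is at most the stochastic exponential of $2\int fw\,dw$. The Cauchy–Schwarz inequality therefore gives

$$z_1^2\le z_2. \tag{13}$$

Since $f$ is a step function, $\log D_k$ is a constant plus a continuous quadratic form of $w$. On the Cameron–Martin space, consider

$$\mathcal E_1(h)=\int_0^a(\dot h^2-2fh\dot h+4qh^2),\qquad \mathcal E_2(h)=\int_0^a(\dot h^2+4qh^2).$$

From $2|fh\dot h|\le\frac12\dot h^2+2qh^2$ we get $\mathcal E_1\ge\frac12\mathcal E_2$. By (F5), $w$ is centered Gaussian under $z_k^{-1}D_k\,d\mathbb P$, and the covariance matrices $\Gamma_k$ of $(w_{t_1},\dots,w_{t_m})$ satisfy $\Gamma_1\preceq2\Gamma_2$.

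The entries of $\Gamma_2$ are nonnegative. Indeed, the covariance with $w_s$, as a function of time, is the unique minimizer of $\mathcal E_2(h)-2h(s)$, and replacing $h$ by $|h|$ does not increase this functional.

The permanent is monotone on positive semidefinite matrices. This follows from ${\rm per}\,\Gamma=\langle\Gamma^{\otimes m}\mathbf e,\mathbf e\rangle/m!$, where $\mathbf e$ is the sum of $e_{\varsigma(1)}\otimes\dots\otimes e_{\varsigma(m)}$ over all permutations $\varsigma$.

The two coordinates of $Z$ remain independent after tilting. By the complex Wick formula and (13), the left side of (12) equals

$$z_1^2\,{\rm per}(2\Gamma_1)\le4^mz_2\,{\rm per}\,\Gamma_2.$$

By the real Wick formula, the expectation on the right side of (12) is $z_2$ times a sum over the pairings of two copies of $\{t_1,\dots,t_m\}$. All terms are nonnegative. The pairings that match the first copy with the second contribute ${\rm per}\,\Gamma_2$. This proves (12). $\square$

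### 5.6. Proof of Lemma 5.4

For $x\in[0,1]$ and $k\in\mathbb Z$, put

$$a_k(f,x)=\int_{x-2^{-k}}^{x-2^{-k-1}}|f|.$$

**Lemma 5.5.** *Let $F$ be a space of step functions vanishing outside $[0,1]$, of dimension at most $m$. There are sets $\mathcal K(x)\subset\{0,1,2,\dots\}$, depending measurably on $x\in[0,1]$, such that*

$$\int_0^x|f|\le12\sum_{k\in\mathcal K(x)}a_k(f,x)\quad\text{for all }f\in F,\qquad\text{and}\qquad\int_0^1e^{c|\mathcal K(x)|}dx\le C^m.$$

Let $2a$ be the mean of $L^0$. Replacing $L^x$ by $\alpha L^{x/\alpha}$ and $f$ by $\alpha^{-1}f(\cdot/\alpha)$ leaves $Q$ unchanged. Since $F$ is arbitrary, we may give $a$ any positive value.

Let $\zeta$ be the absorption time of $L$. By (F2), $\mathbb P(\zeta>1)=a/(1+a)$, and $(L^0,\zeta)$ has density

$$\frac1a\,e^{-\ell/2a}\cdot\frac{\ell}{4\zeta^2}e^{-\ell/2\zeta}.$$

The last factor is the density of $|Z_\zeta|^2$, where $Z$ is now a four-dimensional Brownian motion started from $0$. Using (F2) again, we get

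$$\mathbb P(Q>v)\le a+a^{-1}\mathbb P(Q'>v). \tag{14}$$

Here $Q'$ is defined like $Q$, with $L^x=|Z_{(\zeta-x)^+}|^2$ and with $\zeta$ uniform on $[0,1]$ and independent of $Z$. It suffices to prove $Q'\lesssim m$ uniformly in $F$, and then to take $a^2=e^{m-v/C}$ in (14).

We may assume that the functions vanish outside $[0,1]$. Write $V(f)=\int f^2L^xdx$. By Itô's formula,

$$\frac12\int f\,d_xL^x=-\int_0^\zeta f(\zeta-t)\,Z_t\cdot dZ_t-2\int_0^\zeta f .$$

Split $Z$ into two planar motions and apply Lemma 5.3 given $\zeta$. The stochastic integral is then bounded in absolute value by $(\sqrt{Q_1}+\sqrt{Q_2})\sqrt{V(f)}$, with $Q_1,Q_2\lesssim m$. Lemma 5.5 and the Cauchy–Schwarz inequality give

$$\int_0^\zeta|f|\le12\sqrt{U\,V(f)},\qquad U=\sum_{k\in\mathcal K(\zeta)}\int_{t_{k+1}}^{t_k}\frac{dt}{|Z_t|^2},\qquad t_k=2^{-k}.$$

Thus $\sqrt{Q'}\le\sqrt{Q_1}+\sqrt{Q_2}+24\sqrt U$, and it remains to show that $U\lesssim m$.

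Condition on $\zeta$, so that $\mathcal K=\mathcal K(\zeta)$ is a fixed finite set. Let $R_k=|Z_{t_k}|/|Z_{t_{k+1}}|$. In $\mathbb R^4$, the Laplacian of $|z|^{-1}$ is $-|z|^{-3}$. So $|Z_t|^{-1}\exp(\frac12\int_s^t|Z|^{-2})$ is a positive local martingale for $t\ge s>0$. Successive conditioning gives $\mathbb E[e^{U/2}\prod_{\mathcal K}R_k^{-1}]\le1$, whence

$$\mathbb Ee^{U/4}\le\Big(\mathbb E\prod_{k\in\mathcal K}R_k\Big)^{1/2}.$$

For every $z$ we have $\mathbb E|z+Z_t|^{-2}\le\mathbb E|Z_t|^{-2}=1/(2t)$. Therefore

$$\mathbb E\big[R_k^2\mid Z_s,\ s\le t_{k+2}\big]\le1+\frac{4t_{k+1}}{2t_{k+2}}=5.$$

Separating even and odd $k$ by the Cauchy–Schwarz inequality, we obtain $\mathbb E[e^{U/4}\mid\zeta]\le5^{|\mathcal K(\zeta)|/4}$. Conditional Jensen's inequality and Lemma 5.5 now give $\mathbb Ee^{cU}\le C^m$ for a small enough $c$. $\square$

### 5.7. Proof of Lemma 5.5

**Peaks.** Say that $k$ is a *peak* of $f$ at $x$ if

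$$a_k(f,x)>0\quad\text{and}\quad a_j(f,x)\le2^{|j-k|/4}a_k(f,x)\ \text{ for all }j.$$

This is in the spirit of the frequency envelopes of harmonic analysis. Peaks are nonnegative, since $a_k=0$ for $k<0$. Let $\mathcal K(x)$ be the set of all peaks at $x$ of all $f\in F$. The set $\{x:k\in\mathcal K(x)\}$ is the projection of a $\sigma$-compact subset of $[0,1]\times F$, so it is Borel.

Given $j$ with $a_j>0$, let $k$ maximize $2^{-|j-k|/4}a_k$. By the triangle inequality, $k$ is a peak, and $a_j\le2^{-|j-k|/4}a_k$. Summing over $j$ proves the first assertion, since $\sum_{i\in\mathbb Z}2^{-|i|/4}<12$.

A single function can have many peaks at a given point. The second assertion says that this is rare. To prove it, we show that each peak has a fixed chance of producing a function concentrated at one scale, and that there can be only $O(m)$ such scales.

**Marked cells.** We use the standard one-third shift of the dyadic grid. For $\omega\in\{0,1/3\}$, the cells of generation $k\ge0$ are the intervals $\omega+2^{-k}[i,i+1)$. Endpoints of the two grids are at least $2^{-k}/3$ apart. So $[x-2^{-k-2},x]$ lies in a single cell of generation $k$ for at least one of the grids.

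Call a cell $I$ of generation $k$ *marked* if there are $x_I\in[0,1]$ and $f_I\in F$ such that $[x_I-2^{-k-2},x_I]\subset I$ and $k$ is a peak of $f_I$ at $x_I$. Fix such a pair, normalized by $a_k(f_I,x_I)=1$.

Then $|\mathcal K(x)|$ is at most the number of marked cells, in both grids, that contain $x$. So it suffices to fix one grid, take $x$ uniform on a cell of generation $0$, and prove $\mathbb Ee^{cN}\le C^m$, where $N$ counts the marked cells containing $x$.

**Trials.** Let $I$ be marked, of generation $k$. Choose a cell $I^*$ of generation $k+4$ inside $[x_I-2^{-k-2},x_I-2^{-k-3}]$. Put $w_j(f)=\int_{x-2^{-j}}^x|f|$. For $j\le k$, the peak property gives

$$\int_{x_I-2^{-j+1}}^{x_I-2^{-k-3}}|f_I|\le\sum_{i=j-1}^{k+2}2^{|i-k|/4}\le11\cdot2^{(k-j)/4}. \tag{15}$$

Consequently, for $x\in I^*$,

$$w_k(f_I)\ge1,\qquad w_j(f_I)\le11\cdot2^{(k-j)/4}\quad(j\le k). \tag{16}$$

Let $P_j(x)$ be the union of the cell of generation $j$ containing $x$ and its left neighbour. Let $K\ge88$ be a constant. When $x\in I$, we say that the trial at $I$:

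- *fails with length $4$* if $x\notin I^*$;
- *fails with length $d\ge5$* if $x\in I^*$ and $d$ is the smallest integer $\ge5$ with $\int_{P_{k+d}(x)}|f_I|>K2^{-3d/4}$;
- *succeeds* otherwise.

Failure with length $d$ is determined by the cell of generation $k+d$ containing $x$. By (15) with $j=k$, the conditional mean of $\mathbf 1_{I^*}(x)\int_{P_{k+d}(x)}|f_I|$ given $x\in I$ is at most $22\cdot2^{-d}$. So the conditional probability of failure with length $d$ is at most $\epsilon_d$, where

$$\epsilon_4=15/16,\qquad\epsilon_d=22K^{-1}2^{-d/4}\quad(d\ge5).$$

Fix $K$ large and then $c$ small, so that $\varrho=\sum_{d\ge4}\epsilon_de^{cd}<1$.

**There are $O(m)$ successes.** Fix $x$, and consider the seminorms $p_j=2^{j/2}w_j$. Suppose that the trial at a cell $I$ of generation $k$ succeeds. By (16) and the definition of success, $g_k=2^{-k/2}f_I$ satisfies

$$p_k(g_k)\ge1,\qquad p_j(g_k)\le K2^{-|j-k|/4}\quad\text{for all }j.$$

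For $k<j\le k+4$, this uses $w_j\le w_k\le11\le K/8$.

Choose an integer $D$ with $2K\sum_{i\ge1}2^{-iD/4}<1$. The functions $g_k$ whose indices lie in one residue class modulo $D$ are linearly independent. Indeed, suppose that a finite combination $\sum\lambda_kg_k$ vanishes, and let $|\lambda_l|>0$ be its largest coefficient. Then

$$|\lambda_l|\le p_l(\lambda_lg_l)\le\sum_{k\ne l}|\lambda_k|\,p_l(g_k)<|\lambda_l|,$$

which is impossible. Hence, for every $x$, at most $Dm$ trials succeed.

**Counting.** Consider only marked cells of generation at most $n$, and let $N_n$ count those containing $x$. Explore them starting from the largest. After a success at generation $k$, move to the first one of generation at least $k+1$. After a failure of length $d$, move to the first one of generation at least $k+d$. The outcomes form a finite word, with $s\le Dm$ successes and with failures of lengths $d_1,\dots,d_r$. Clearly $N_n\le s+\sum_id_i$.

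Fix a word, and apply the skipping rule that it prescribes. The resulting generations are stopping times for the filtration of cells. Each prescribed failure is decided no later than the next of these times. Drop the conditions that express success, and condition successively. This shows that the word occurs with probability at most $\prod_i\epsilon_{d_i}$. Therefore

$$\mathbb Ee^{cN_n}\le\sum_{s=0}^{Dm}e^{cs}\sum_{r\ge0}\binom{r+s}{s}\varrho^r=\sum_{s=0}^{Dm}\frac{e^{cs}}{(1-\varrho)^{s+1}}\le C^m.$$

Letting $n\to\infty$ ends the proof. $\square$

### 5.8. Proofs of Proposition 3.1, Theorem 3.2 and Corollary 3.1

Let $\nu_T(t)=T^{-1}\int_0^T(t/\sigma)(X_s)dW_s$. For any space $S$ as in Section 3.1 and $t\in S$,

$$\gamma_T(t)=\|t-b_A\|_T^2-\|b_A\|_T^2-2\nu_T(t),\qquad\sup_{t\in S}\{2\nu_T(t)-\|t\|_T^2\}=\frac{Q_T(\sigma^{-2}S)}T. \tag{17}$$

**Proposition 3.1.** The supremum in (17) is almost surely finite, so $\nu_T$ vanishes on the null space of $\|\cdot\|_T$ in $S_m$. Hence $\hat b_m$ exists. Modulo that null space, it is the projection of $b_A$ plus the element of $S_m$ that represents $\nu_T$. By Pythagoras' theorem,

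$$\|\hat b_m-b_A\|_T^2=\inf_{t\in S_m}\|t-b_A\|_T^2+Q_T(\sigma^{-2}S_m)/T.$$

Theorem 3.1 gives both bounds. $\square$

**Theorem 3.2.** Given Theorem 3.1, the argument is the usual one. By a union bound, there is an almost surely finite $u_0$ such that $Q_T(\sigma^{-2}S_m)\le C_\star(D_m+x_m+u_0)$ for all $m$. Also,

$$\gamma_T(\hat b_m)=-\|\hat b_m\|_T^2\ge-2\|b_A\|_T^2-2Q_T(\sigma^{-2}S_m)/T.$$

So the penalized criterion has finite sublevel sets, and $\hat m$ exists.

With probability at least $1-e^{-u}$, simultaneously for all $m,m'$,

$$Q_{m,m'}:=Q_T\big(\sigma^{-2}(S_m+S_{m'})\big)\le C_\star(D_m+x_m+D_{m'}+x_{m'}+u).$$

For any $m$ and any $t\in S_m$, (17) gives

$$\|\hat b_{\hat m}-b_A\|_T^2\le\|t-b_A\|_T^2+\tfrac14\|\hat b_{\hat m}-t\|_T^2+\frac{4Q_{m,\hat m}}T+{\rm pen}(m)-{\rm pen}(\hat m).$$

Now use $\frac14\|\hat b_{\hat m}-t\|_T^2\le\frac12\|\hat b_{\hat m}-b_A\|_T^2+\frac12\|t-b_A\|_T^2$ and $\kappa\ge4C_\star$. $\square$

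**Corollary 3.1.** Condition on $X_0$. At most $n2^{n-1}$ models have $\sum d_k=n$, and $\sum_nn2^{n-1}e^{-2n}<1$. So Theorem 3.2 applies.

The set $\mathcal V$ is an interval of integers. For $k\in\mathcal V$, choose $d_k=1\vee\lceil(R_k^2T_k)^{1/(2\beta_k+1)}\rceil$. Piecewise Taylor expansion gives a function $t$ in this model with

$$T\|t-b\|_T^2\le\sum_{k\in\mathcal V}R_k^2T_kd_k^{-2\beta_k}\le\sum_{k\in\mathcal V}d_k.$$

The penalty of the model is $\kappa(p+2)\sum_kd_k/T$, and the result follows. $\square$

### 5.9. Proof of Proposition 3.2

Let $P$ and $\widetilde P$ be the laws of the true and completed paths. We first bound their Kullback–Leibler divergence.

By the Girsanov and Itô formulas, on each sampling interval the diffusion bridge has density proportional to $e^{-G}$ with respect to the Brownian bridge, where $G=\frac12\int(b^2+b')$ along the path. Thus $P$ and $\widetilde P$ are equivalent. The divergence of the Brownian bridge from the diffusion bridge is $\log\mathbb Ee^{-(G-\mathbb EG)}$, with expectations taken under the Brownian bridge.

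On the $i$-th interval, write the path as $l_s+w_s$, with $l$ affine and $w$ a centered bridge. Put $\delta_s=b(l_s+w_s)-b(l_s)$. Up to a constant, $G=G_1+G_2+G_3$, where

$$G_1=\tfrac12\int b'(l_s+w_s)\,ds,\qquad G_2=\int b(l_s)\delta_s\,ds,\qquad G_3=\tfrac12\int\delta_s^2\,ds.$$

We have $|G_1|\le L\Delta/2$, $G_3\ge0$ and $\mathbb EG_3\le L^2\Delta^2/12$. Moreover, $G_2$ is Lipschitz for the Cameron–Martin norm, with constant $b_i^*L\Delta^{3/2}/2$. The Cauchy–Schwarz inequality, Hoeffding's lemma and Gaussian concentration give

$$\log\mathbb Ee^{-(G-\mathbb EG)}\le L^2\Delta^2\Big(\frac1{12}+\frac14+\frac{\Delta b_i^{*2}}4\Big).$$

Summing over the intervals, we get ${\rm KL}(\widetilde P|P)\le Tr_n$.

Suppose that a functional $U$ satisfies $P(U>u)\le e^{-u}$ for all $u\ge0$. Then $E_Pe^{U/2}\le2$, and the entropy inequality gives $E_{\widetilde P}U\le2\log2+2Tr_n$. Apply this to

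$$U=\frac T{C_\star}\Big(\|\hat b_m-b_A\|_T^2-\inf_{t\in S_m}\|t-b_A\|_T^2\Big)-m\qquad\text{and}\qquad U=\frac T{8C_\star}\big(\|\hat b_{\hat m}-b_A\|_T^2-\mathcal O_T\big).$$

This gives the two bounds. $\square$

### 5.10. Appendix

We recall the classical results used above. ${\rm BESQ}^d$ denotes the squared Bessel process of dimension $d$.

**(F1)** (Ray–Knight theorems and additivity; Revuz and Yor, 1999, Chapter XI.) Let $y,\ell\ge0$ and $S=\inf\{t:L_t^y>\ell\}$. Then $(L_S^{y+t})_{t\ge0}$ is a ${\rm BESQ}^0$ started from $\ell$. The process $(L_S^{y-t})_{t\ge0}$ starts from $\ell$, evolves as a ${\rm BESQ}^2$ for $t\le y$, and evolves as a ${\rm BESQ}^0$ afterwards.

**(F2)** (Pitman and Yor, 1982, Section 5.) The absorption time of a ${\rm BESQ}^0$ started from $\ell>0$ satisfies $\mathbb P(\zeta\le x)=e^{-\ell/2x}$. Given $\zeta$, the process is a ${\rm BESQ}^4$ bridge from $\ell$ to $0$ on $[0,\zeta]$. Its time reversal is the bridge from $0$ to $\ell$.

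**(F3)** (Williams, 1974; Revuz and Yor, 1999, Chapters VI, VII and XI.) For Brownian motion started from $0$ and $x>0$, the path from the last zero before $H_x$ up to $H_x$ is independent of the earlier path. It is a three-dimensional Bessel process $R$ run until it hits $x$. At a stopping time $S$, on $\{S<H_0\}$, Brownian motion started from $x$ has density $x/R_S$ with respect to $R$ started from $x$. The occupation density of $R$, run from $0$ until it hits $x$, is the squared norm of a planar Brownian bridge on $[0,x]$.

**(F4)** (Itô and McKean, 1965, Section 4.6.) For $\mu>0$ locally integrable, $h_y(x)=\mathbb E_xe^{-\Lambda_{H_y}}$ is continuous, takes values in $(0,1]$, and equals $1$ at $y$. On each side of $y$, its derivative is locally absolutely continuous and $h_y''=2\mu h_y$. The number $\rho_y=\frac12(h_y'(y-)-h_y'(y+))$ is finite and positive.

**(F5)** (See Janson, 1997.) Let $\mathfrak q$ be a continuous quadratic form on $C([0,a])$. Suppose that $\mathcal E(h)=\int\dot h^2-2\mathfrak q(h)$ dominates a positive multiple of $\int\dot h^2$ on the Cameron–Martin space. Diagonalizing $\mathfrak q$ shows that $e^{\mathfrak q}$ is integrable for Wiener measure and that the tilted law is centered Gaussian, with

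$${\rm Var}\Big(\sum_i\lambda_iw_{t_i}\Big)=\sup_h\Big\{2\sum_i\lambda_ih(t_i)-\mathcal E(h)\Big\}.$$

Wick's formula expresses the mean of a product of centered jointly Gaussian variables as the sum, over all pairings, of the products of covariances. For two independent centered Gaussian vectors $g,\tilde g$ with covariance $\Gamma$, it gives $\mathbb E\prod_i(g_i^2+\tilde g_i^2)={\rm per}(2\Gamma)$.
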